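# A CONVERSE THEOREM FOR THE REGULARIZATION OF QUASI-MIXED EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Liu and Papageorgiou proved that regularized quasi-mixed equilibrium problems are solvable and that bounded sequences of regularized solutions cluster weakly at solutions. We prove a converse for regularization by the duality mapping, in every infinite-dimensional separable reflexive space that is locally uniformly convex together with its dual. First, we characterize the bounded families of solution sets, not containing the origin, that occur as the regularization parameter runs through $[0,1]$. Second, we show that each of them occurs for a constant operator, and with one moving linear constraint if the sets are pairwise disjoint. Finally, we deduce that every bounded sequence of distinct nonzero points, having neither the origin nor one of its own terms as a weak cluster point, is the sequence of unique regularized solutions of such a problem.

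**Keywords.** Duality mapping; Fixed point set; Mosco convergence; Quasi-mixed equilibrium problem; Regularization.

## 1. Introduction

Let $X$ be a real, infinite-dimensional, separable and reflexive Banach space such that $X$ and $X^*$ are locally uniformly convex, and let $J:X\to X^*$ be its duality mapping. Let $C\subset X$ be nonempty, closed and convex. For $0\le\varepsilon\le1$, we consider the following problem: find $x\in\mathscr K(x)$ and $x^*\in F(x)$ such that

$$\langle x^*+\varepsilon Jx,y-x\rangle+\Psi(x,y)+\Phi(x,y)\ge0,\quad\forall y\in\mathscr K(x).\tag{1.1}$$

Here $F$ is maximal monotone, $\Psi$ and $\Phi$ are bifunctions, and $\mathscr K:C\rightrightarrows C$. For $\varepsilon=0$ this is a quasi-mixed equilibrium problem, and for $\varepsilon>0$ it is the Browder–Tikhonov regularization of that problem. We denote the solution set by $S_\varepsilon$.

For a solvable monotone variational inequality with a fixed constraint set, the regularized solutions converge strongly to the solution of least norm. This goes back to Browder [2]. Giannessi and Khan [3] and Khan, Tammer and Zălinescu [4] extended the method to quasi-variational inequalities and gave sufficient conditions for convergence. In [1], Su, Liu and Papageorgiou treated (1.1), allowing also perturbed data and other regularizing operators. They showed that $S_\varepsilon\ne\emptyset$ for $\varepsilon>0$, and that bounded regularized solutions have a subsequence converging weakly to a point of $S_0$. Related approximation results for pseudomonotone problems are due to Kanzow and Steck [5] and to Bianchi, Kassay and Pini [6]. On the negative side, Lignola and Morgan [7] showed that quasi-variational problems need not be lower stable under perturbations.

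The conclusion of [1] is much weaker than Browder's, and we ask what else follows from its hypotheses. We answer this by determining the possible solution sets. Theorem 5.1 characterizes all bounded families $(S_\varepsilon)_{0\le\varepsilon\le1}$ that avoid the origin. The excluded case is the one in which the origin solves (1.1) for every $\varepsilon$.

The answer is simplest along a sequence $\varepsilon_n\downarrow0$, which is the setting of [1]. Suppose that the sets are uniformly bounded and avoid the origin, and that no $S_{\varepsilon_n}$ meets $S_0$. By Theorem 5.2, only three elementary facts can then be added to the conclusions of [1]: each $S_{\varepsilon_n}$ is compact, $S_0$ is weakly closed, and a solution for two parameters is a solution for those in between. Every sequence of sets with these properties occurs, with exact data, a constant operator $F$ and $\Psi=\Phi=0$.

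The analogous question of which sets are fixed point sets was studied by Robbins [8] and Ward [9] for mappings, and by Schirmer [10] for homotopies. We use a device from [8, 9] in the proof of Theorem 5.2. Cotrina and Fierro [11] constructed games with a prescribed equilibrium set. The new difficulty here is that $\mathscr K$ does not depend on $\varepsilon$, so one constraint mapping has to produce the prescribed set for all parameters at once. We know of no earlier characterization of regularized solutions.

Section 2 contains the hypotheses and some topological tools. In Section 3, we derive necessary conditions. In Section 4, we construct the constraint mapping. The characterizations are proved in Section 5, and Section 6 gives their consequences for convergence and boundedness.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $B_R$ is the closed ball of radius $R$ about $0$. The mapping $J$ is the derivative of $\frac12\|\cdot\|^2$. It is a homogeneous homeomorphism onto $X^*$, and $x_k\rightharpoonup x$ together with $\limsup\langle Jx_k,x_k-x\rangle\le0$ implies $x_k\to x$; see [12].

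**Definition 2.1.** Problem (1.1) is *admissible* if it satisfies the following hypotheses of [1].

$(H_F)$ $F:X\rightrightarrows X^*$ is maximal monotone and $C\subset\operatorname{int}\mathscr D(F)$.

$(H_{\Psi,\Phi})$ $\Psi,\Phi:C\times C\to\mathbb R$ vanish on the diagonal, and are concave in the first variable and convex in the second. Moreover, $\Psi$ is upper semicontinuous in each variable, and $\Phi$ is monotone and continuous in each variable.

$(H_{\mathscr K})$ The sets $\mathscr K(w)$, $w\in C$, are closed and convex and have a common point $y_0$. Whenever $w_k\rightharpoonup w$ in $C$:

- (M1) if $z_k\in\mathscr K(w_k)$ and $z_k\rightharpoonup z$, then $z\in\mathscr K(w)$;
- (M2) every $z\in\mathscr K(w)$ is the strong limit of points $z_k\in\mathscr K(w_k)$ such that $\Psi(x_k,z_k)\to\Psi(x,z)$ and $\Phi(x_k,z_k)\to\Phi(x,z)$ for every sequence $x_k\rightharpoonup x$ in $C$.

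**Theorem 2.1.** ([1, Theorem 5.1]) *For an admissible problem, $S_\varepsilon\neq\emptyset$ whenever $\varepsilon>0$.*

A subset of $[0,1]\times X$ is *ws-closed* if it is weakly sequentially closed. A mapping, possibly real valued, is *completely continuous* if weak convergence of a sequence in its domain implies strong convergence of the images to the image of the limit. Fix a dense sequence $(x_i^*)$ in the unit sphere of $X^*$ and put

$$\|x\|_0=\Big(\sum_{i\ge1}2^{-i}\langle x_i^*,x\rangle^2\Big)^{1/2}\le\|x\|.$$

This norm comes from an inner product and induces the weak topology on bounded sets.

**Lemma 2.1.**

(a) *Every ws-closed subset of $[0,1]\times X$ is the zero set of a completely continuous function with values in $[0,1]$.*

(b) *The linear span of a $\sigma$-compact subset of $X$ or $X^*$ has infinite codimension.*

(c) *Let $g\in X^*$ and let $\eta:(0,1]\to(0,\infty)$ be continuous. There is a continuous $e:(0,1]\to\ker g$ with $\|e(t)\|=1$ and $\|e(t)\|_0\le\eta(t)$.*

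(d) *Every weakly compact subset of $X\setminus\{0\}$ misses some line $\mathbb Rd$ with $\|d\|=1$.*

*Proof.* (a) The ws-closed sets are closed in the bounded weak topology of $\mathbb R\times X$. This topology is locally convex [13, Section V.5], hence completely regular. Every subset is Lindelöf, being a countable union of separable metrizable subspaces. So the complement of the given set is a countable union of sets $\{\rho_k>0\}$ with $\rho_k$ continuous and $0\le\rho_k\le1$. Take $\sum2^{-k}\rho_k$.

(b) The span is $\sigma$-compact, and remains so when finitely many vectors are adjoined. Apply Baire's theorem.

(c) The subspaces $X_N=\ker g\cap\bigcap_{i\le N}\ker x_i^*$ decrease. Their unit spheres are path connected, and $\|\cdot\|_0\le2^{-N/2}$ on the sphere of $X_N$. Choose increasing $N_k$ with $2^{-N_k/2}\le\min_{[1/(k+1),1]}\eta$. Pick $e(1/k)$ in the sphere of $X_{N_k}$, and join it to $e(1/(k+1))$ within that sphere.

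(d) Every weak neighborhood of $0$ contains a line through $0$. □

**Lemma 2.2.** *Let $t\mapsto Q_t\subset X$, $0<t\le1$, be lower semicontinuous with nonempty convex values, and let its graph over each $[a,1]$, $a>0$, be weakly compact. Let $r(t,x)$ be the $\|\cdot\|_0$-nearest point of $Q_t$ to $x$. Then $r$ is weakly sequentially continuous. If these graphs are norm compact, then $r$ is completely continuous.*

*Proof.* The nearest point exists by compactness and is unique by strict convexity. Let $(t_k,x_k)\rightharpoonup(t,x)$ with $t>0$. Any weak cluster point $z$ of $r(t_k,x_k)$ lies in $Q_t$. Comparison with points of $Q_{t_k}$ tending to $r(t,x)$ gives $\|x-z\|_0\le\|x-r(t,x)\|_0$, so $z=r(t,x)$. On a norm compact set, weak and strong convergence agree. □

## 3. Necessary Conditions on Regularized Solutions

For any $\Sigma\subset[0,1]\times X$, write

$$S_\varepsilon=\{x:(\varepsilon,x)\in\Sigma\},\qquad I(x)=\{\varepsilon:(\varepsilon,x)\in\Sigma\},\qquad D=\bigcup_{0\le\varepsilon\le1}S_\varepsilon.$$

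If the $S_\varepsilon$ are the solution sets of (1.1), we call $\Sigma$ the *diagram* of the problem. We shall use the following conditions.

$(D_1)$ $\Sigma$ is ws-closed.

$(D_2)$ Each $I(x)$ is an interval, possibly empty or a single point.

$(D_3)$ There is a completely continuous $h:(0,1]\times X\to X$ with bounded range such that $S_\varepsilon$ is the fixed point set of $h(\varepsilon,\cdot)$ for each $\varepsilon>0$.

$(D_4)$ The mapping in $(D_3)$ can be chosen with $\|h(\varepsilon,x)\|\le\|x\|$ for all $\varepsilon>0$ and $x\in S_0$.

Put $G=\Psi+\Phi$. For a closed convex set $K\subset C$, let $P(\varepsilon,K)$ be problem (1.1) with $K$ in place of $\mathscr K(x)$. The data are admissible throughout this section.

**Lemma 3.1.** *Let $x_i$ solve $P(\varepsilon_i,K)$ for $i=1,2$, where $\varepsilon_1\le\varepsilon_2$ and $\varepsilon_2>0$. If $x_1\ne x_2$, then $\varepsilon_1<\varepsilon_2$ and $\|x_2\|<\|x_1\|$.*

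*Proof.* Test both inequalities with $z=(x_1+x_2)/2$ and add them. By concavity, $G(x_1,z)+G(x_2,z)\le2G(z,z)=0$. The monotonicity of $F$ and the strict convexity of $\|\cdot\|^2$ now give

$$0\le\varepsilon_1\langle Jx_1,x_2-x_1\rangle+\varepsilon_2\langle Jx_2,x_1-x_2\rangle<\tfrac12(\varepsilon_2-\varepsilon_1)(\|x_1\|^2-\|x_2\|^2).\qquad\square$$

The next lemma follows the argument of [1, Theorem 6.1].

**Lemma 3.2.** *Let $x_k$ solve $P(\varepsilon_k,\mathscr K(w_k))$, where $\varepsilon_k\to\varepsilon$, $w_k\rightharpoonup w$ and $x_k\rightharpoonup x$. Then $x$ solves $P(\varepsilon,\mathscr K(w))$. If $\varepsilon>0$, then $x_k\to x$.*

*Proof.* Let $x_k^*\in F(x_k)$ be the associated functionals. By (M1), $x\in\mathscr K(w)$. By (M2), there are $z_k\in\mathscr K(w_k)$ with $z_k\to x$ and $G(x_k,z_k)\to0$. Hence

$$\limsup\langle x_k^*+\varepsilon_kJx_k,x_k-z_k\rangle\le0.\tag{3.1}$$

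Since $F$ is bounded near $x$, monotonicity gives $\varrho\|x_k^*\|\le\langle x_k^*,x_k-z_k\rangle+O(1)$ for some $\varrho>0$. So $(x_k^*)$ is bounded, and (3.1) holds with $x$ in place of $z_k$.

Monotonicity also gives $\liminf\langle x_k^*,x_k-x\rangle\ge0$. If $\varepsilon>0$, it follows that $\limsup\langle Jx_k,x_k-x\rangle\le0$, so $x_k\to x$. Whether or not $\varepsilon>0$, we obtain $\varepsilon_kJx_k\to\varepsilon Jx$ and $\langle x_k^*,x_k-x\rangle\to0$. Along a subsequence $x_k^*\rightharpoonup x^*$, and $x^*\in F(x)$ by maximal monotonicity. For $z\in\mathscr K(w)$, test with the sequence given by (M2) and pass to the limit. □

**Theorem 3.1.** *The diagram of an admissible problem satisfies $(D_1)$ and $(D_2)$, and there is $c_1$ such that $S_\varepsilon\subset B_{c_1/\varepsilon}$ for $\varepsilon>0$. If the diagram is bounded, it also satisfies $(D_3)$ and $(D_4)$.*

*Proof.* Lemma 3.2 gives $(D_1)$. Since $F(x)$ is convex, convex combinations of two inequalities (1.1) give $(D_2)$.

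For $w\in C$, the constant constraint mapping with value $\mathscr K(w)$ satisfies $(H_{\mathscr K})$. By Theorem 2.1 and Lemma 3.1, $P(\varepsilon,\mathscr K(w))$ therefore has a unique solution $x=T(\varepsilon,w)$ when $\varepsilon>0$. Test it with $y_0$. Since $F$ is monotone and $G(\cdot,y_0)$ has a continuous affine majorant, we get $\varepsilon\|x\|^2\le c_0(1+\|x\|)$ with $c_0$ independent of $\varepsilon$ and $w$. Thus $\|T(\varepsilon,w)\|\le c_1/\varepsilon$. The mapping $T$ is completely continuous by Lemma 3.2, and its fixed point sets are the $S_\varepsilon$. By Lemma 3.1, $\|T(\varepsilon,x)\|\le\|x\|$ on $S_0$.

Now let $D\subset B_R$, and enlarge $c_1$ so that $c_1>R+\|y_0\|$. Apply Lemma 2.2 to $Q_\varepsilon=C\cap B_{c_1/\varepsilon}$ and replace $T(\varepsilon,x)$ by $T(\varepsilon,r(\varepsilon,x))$. The new mapping is defined on $(0,1]\times X$ and has all the properties just listed. It remains to make its range bounded.

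Put $\nu(y)=\max\{1,(\|y\|+R)/(2R)\}$ and $j(y)=y/\nu(y)$. Then $j$ is a homeomorphism of $X$ onto the interior of $B_{2R}$ and is the identity on $B_R$. The set

$$W=\{(\varepsilon,j(T(\varepsilon,w))):0<\varepsilon\le1,\ \|w\|\le2c_1/\varepsilon\}$$

is norm compact over each $[a,1]$. Hence both $W$ and $(0,1]\times B_R$ are closed in the metric space $(0,1]\times(X,\|\cdot\|_0)$, and $\mu(\varepsilon,x)=\nu(j^{-1}x)$ is continuous on each of them. By Tietze's theorem and truncation, $\mu$ extends from their union to a continuous function on this metric space with $1\le\mu\le c_1/(R\varepsilon)$. Define

$$h(\varepsilon,x)=j\big(T(\varepsilon,\mu(\varepsilon,x)x)\big).$$

This mapping is bounded and completely continuous. For $x\in B_R$ it equals $j(T(\varepsilon,x))$, so it fixes the points of $S_\varepsilon$ and satisfies the inequality in $(D_4)$. Conversely, let $h(\varepsilon,x)=x$. Then $\|x\|<2R$, so $(\varepsilon,x)\in W$ and $\mu(\varepsilon,x)x=j^{-1}x$. Thus $j^{-1}x\in S_\varepsilon\subset B_R$, and $x\in S_\varepsilon$. □

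## 4. Construction of the Constraint Mapping

In the following theorem, $\Sigma$ may be unbounded.

**Theorem 4.1.** *Let $\Sigma\subset[0,1]\times X$ satisfy $(D_1)$ and $(D_2)$, with $S_0$ bounded. Let $h:(0,1]\times X\to X$ be completely continuous, with $S_t$ the fixed point set of $h(t,\cdot)$. Suppose that there are $c\ge1$ and a unit vector $g\in X^*$ such that*

$$t\|h(t,x)\|^2\le c\big(\langle g,h(t,x)\rangle+c\big)\quad\text{for all }(t,x),\tag{4.1}$$

$$Jx\notin\mathbb Rg\quad\text{for all }x\in D.\tag{4.2}$$

*Assume also one of the following:*

(i) *$S_0\cap S_t=\emptyset$ for all $t>0$;*

(ii) *$\|h(t,x)\|\le\|x\|$ for all $t>0$ and $x\in S_0$.*

*Then $\Sigma$ is the diagram of an admissible problem with $C=X$, $F$ constant and $\Psi=\Phi=0$. If the sets $S_t$, $0\le t\le1$, are pairwise disjoint, every $\mathscr K(x)$ can be taken to be a closed half-space.*

We first construct a half-space depending on $x$ and on an auxiliary parameter $t$. It gives the correct solutions when $\varepsilon=t$, but may give unwanted ones when $\varepsilon\ne t$. We arrange that the unwanted pairs $(t,x)$ with $\varepsilon>t$ lie below those with $\varepsilon<t$ over each point $x$. Then we eliminate $t$ by choosing it, as a function of $x$, between the two kinds of pairs.

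*Proof.* Enlarge $c$ so that $S_0\subset B_c$. Put $M=100c$, $f=Mg$ and $F\equiv-f$. We often omit the argument $(t,x)$. The proof has four steps.

**Step 1.** Construct the auxiliary half-spaces.

Set

$$y=\frac{h}{\max\{1,\ \langle g,h\rangle/(1+|\langle g,x\rangle|)\}}.$$

Where the denominator exceeds $1$, neither $h$ nor $y$ equals $x$. So $y$ has the same fixed points as $h$. It inherits (4.1) by convexity, and it inherits (ii) when (ii) is assumed. In particular,

$$-c\le\langle g,y\rangle\le1+\|x\|,\qquad t\|y\|\le2c.$$

Define $m>0$ by $tm^2=M(\langle g,y\rangle+5c)$. Then

$$m>\|y\|,\qquad m\ge20/\sqrt t,\qquad tm\le27c,\qquad(tm)^2\le tM(\|x\|+6c).\tag{4.3}$$

Put $\sigma=\|x-y\|_0$, which vanishes exactly when $x\in S_t$. Let $\rho$ be a function with zero set $\Sigma$ as in Lemma 2.1(a). Put $\chi(x)=1$ in case (i), and $\chi(x)=\rho(0,x)$ in case (ii). Let

$$E=\{(t,x):0<t\le1,\ \|x\|\le1/t,\ \rho(t,x)\ge t,\ \rho(0,x)\ge t\},$$

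and in case (i) add $(0,1]\times S_0$ to $E$. The set $E$ is weakly compact over each $[a,1]$, and $\chi\sigma>0$ on it. Hence $\chi\sigma\ge\delta(t)$ on $E$ for some continuous $\delta>0$.

By Lemma 2.1(c), choose a continuous curve of unit vectors $e(t)\in\ker g$ with $\|e(t)\|_0\le t\delta(t)/(216c)$. Since $\|y\|<m$, the equation $\|y+\beta e(t)\|=m$ has a unique positive root $\beta$, and $\beta\le2m\le54c/t$. Define

$$u=y+\min\{1,\chi\sigma/\delta(t)\}\,\beta e(t).$$

The root $\beta$ is completely continuous by uniqueness, and hence so is $u$. We have $\|u-y\|_0\le\sigma/4$, $\langle g,u\rangle=\langle g,y\rangle$ and $\|u\|\le m$. On $E$, $\|u\|=m$.

The range of $Ju$ is $\sigma$-compact. Let $Y$ be the linear span of this range and $g$. By Lemma 2.1(b), there are $p,q\in X^*$ that are linearly independent modulo $Y$. The closed set $S_0$ does not contain $0$, by (4.2), so we may assume that $\|p\|+\|q\|\le\min\{1,\inf_{x\in S_0}\|x\|\}$. Put

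$$v_s=J^{-1}\big((1-s)Ju+s(p+tq)\big).$$

Let $\kappa\in[0,\frac14]$ be the unique solution of

$$\kappa+\max_{0\le s\le\kappa}\|v_s-u\|=\tfrac14\min\{1,\sigma\},$$

and set $v=v_\kappa$. Again $\kappa$ and $v$ are completely continuous. Since $\|v-y\|_0\le\sigma/2$,

$$v(t,x)=x\iff\kappa(t,x)=0\iff x\in S_t.\tag{4.4}$$

Moreover,

$$Jv\equiv\kappa(p+tq)\pmod Y,\qquad Jv\notin\mathbb Rg.\tag{4.5}$$

The second assertion follows from the first if $\kappa>0$, and from (4.2) and (4.4) if $\kappa=0$. We also have $\|v\|\le m$ everywhere, and $\|v\|\ge m-1$ on $E$.

Define

$$\xi=f-tJv,\qquad H(t,x)=\{z:\langle\xi,z-v\rangle\le0\},\qquad\alpha=\langle\xi,x-v\rangle.$$

Then $v$ solves $P(t,H(t,x))$, and $\|\xi-f\|\le27c$. From (4.3) and the identity

$$\langle\xi,v\rangle=t(m^2-\|v\|^2)-5Mc+M\langle g,v-u\rangle,$$

we obtain

$$\langle\xi,v\rangle\ge-6Mc\ \text{ everywhere},\qquad\langle\xi,v\rangle\le-3Mc\ \text{ on }E.\tag{4.6}$$

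For $x\in S_0$ we have $\langle\xi,x\rangle\ge-2Mc$, and in case (ii) we have $u=y$. Therefore, for $x\in S_0$,

$$\alpha>0\ \text{ in case (i)},\qquad\|v\|\le\|x\|\ \text{ in case (ii)}.\tag{4.7}$$

**Step 2.** Separate the two kinds of solutions.

Say that $(t,x)\in(0,1]\times X$ *has level* $\varepsilon\in[0,1]$ if $x$ solves $P(\varepsilon,H(t,x))$. This means that, for some $\lambda\ge0$,

$$f-\varepsilon Jx=\lambda\xi,\qquad\alpha\le0,\qquad\lambda\alpha=0.\tag{4.8}$$

By (4.5), level $0$ never occurs. Let $\Gamma^+$ consist of the pairs having a level $\varepsilon\ge t$, and $\Gamma^-$ of those having a level $\varepsilon\le t$.

Both sets are ws-closed relative to $(0,1]\times X$. Indeed, let $(t_k,x_k)\rightharpoonup(t,x)$, $t>0$, satisfy (4.8) with $\varepsilon_k$ and $\lambda_k$. Since $\|\xi\|\ge73c$, we may assume that $\varepsilon_k\to\varepsilon$ and $\lambda_k\to\lambda$. Then $\varepsilon_kJx_k$ converges strongly, which gives $x_k\to x$ if $\varepsilon>0$. In either case its limit is $\varepsilon Jx$, and (4.8) passes to the limit.

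Define two subsets of $[0,1]\times X$ by

$$\begin{aligned}L&=\{(t,x):t=0,\ \text{or }(t',x)\in\Gamma^+\text{ for some }t'\ge t\},\\U&=\{(t,x):x\in S_0,\ \text{or }(t',x)\in\Gamma^-\text{ for some }t'\le t\}.\end{aligned}$$

The set $L$ is ws-closed by the preceding paragraph. For $U$, it remains to show that $(t_k,x_k)\in\Gamma^-$, $t_k\to0$ and $x_k\rightharpoonup x$ imply $x\in S_0$. Otherwise $\rho(0,x)>0$, so $(t_k,x_k)\in E$ for large $k$. Lemma 3.1 then gives

$$\|x_k\|\ge\|v(t_k,x_k)\|\ge20/\sqrt{t_k}-1,$$

which is impossible. So $U$ is ws-closed too.

We claim that

$$L\cap U=\Sigma.\tag{4.9}$$

If $t>0$ and $x\in S_t$, then $(t,x)$ has level $t$ by (4.4). Hence $\Sigma\subset L\cap U$. Conversely, let $(t,x)\in L\cap U$. If $t=0$, then $x\in S_0$. So assume $t>0$, and choose $(t_1,x)\in\Gamma^+$ with $t_1\ge t$.

Suppose first that $x\in S_0$. In case (i), this contradicts (4.7) and (4.8). In case (ii), Lemma 3.1 and (4.7) give $v(t_1,x)=x$. Then $0,t_1\in I(x)$, and $t\in I(x)$ by $(D_2)$.

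Suppose next that $x\notin S_0$. Choose $(t_2,x)\in\Gamma^-$ with $t_2\le t$. Let $\varepsilon_i,\lambda_i,\kappa_i$ belong to $(t_i,x)$, where $\varepsilon_2\le t_2\le t_1\le\varepsilon_1$. If $\lambda_2=0$, then $x=J^{-1}f/\varepsilon_2$, and at $(t_2,x)$ we get

$$\langle\xi,x\rangle\ge73cM/t_2>27cM/t_2\ge M\|v\|\ge\langle\xi,v\rangle,$$

contrary to $\alpha\le0$. Thus $\lambda_2>0$. Now (4.5) and (4.8) give $Jx\notin\mathbb Rg$, and this forces $\lambda_1>0$. Reducing (4.8) modulo $Y$, we find

$$Jx\equiv\frac{\lambda_it_i}{\varepsilon_i}\,\kappa_i(p+t_iq)\pmod Y,\qquad i=1,2.$$

Therefore $\kappa_1=\kappa_2=0$ or $t_1=t_2$. In the first case $t_1,t_2\in I(x)$, so $t\in I(x)$. In the second case $f-\varepsilon_1Jx$ and $f-\varepsilon_2Jx$ are positive multiples of the same functional. Since $f$ and $Jx$ are independent, $\varepsilon_1=\varepsilon_2=t$. Lemma 3.1 gives $x=v(t,x)$, and again $t\in I(x)$. This proves (4.9).

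**Step 3.** Eliminate the auxiliary parameter.

Let $\rho_L$ and $\rho_U$ be functions with zero sets $L$ and $U$ as in Lemma 2.1(a). Put

$$\Lambda(t,x)=\int_0^t\rho_L(s,x)\,ds-\int_t^1\rho_U(s,x)\,ds,\qquad\Theta(x)=\{t\in[0,1]:\Lambda(t,x)=0\}.$$

The function $\Lambda$ is completely continuous, and $\Lambda(0,x)\le0\le\Lambda(1,x)$. Its derivative in $t$ is $\rho_L+\rho_U\ge0$, which vanishes exactly on $\Sigma$. So $\Theta(x)$ is a nonempty compact interval, and $\Theta$ has a ws-closed graph.

Let $x\in D$. The first integral vanishes on $L$ and the second on $U$, so $I(x)\subset\Theta(x)$. If $\Theta(x)$ has more than one point, the derivative vanishes on it. In either case,

$$\Theta(x)=I(x)\quad\text{for }x\in D.\tag{4.10}$$

Let $x\notin D$. Then $\Theta(x)$ is a single point $\theta(x)$, and

$$(\theta(x),x)\notin L\cup U.\tag{4.11}$$

Indeed, if this pair lies in $U$, both integrals vanish, so it also lies in $L$. If it lies in $L$ and $\theta(x)<1$, it lies in $U$ for the same reason. Finally, if $(1,x)\in L$, then $(1,x)$ has level $1$ and so lies in $U$. Each case contradicts (4.9).

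**Step 4.** Define $\mathscr K$ and determine its diagram.

By the last estimate in (4.3), setting $\xi(0,x)=f$ makes $\xi$ completely continuous on $[0,1]\times X$. The function $\alpha$ is bounded for bounded $x$, because $-6Mc\le\langle\xi,v\rangle\le M(\|x\|+2)$. Hence

$$\psi(t,x)=\min\{t\alpha,\ \langle\xi,x\rangle+6Mc\},$$

with $t\alpha=0$ at $t=0$, is completely continuous on $[0,1]\times X$. It vanishes on $\Sigma$. For $t>0$ it has the same sign as $\alpha$, since $\langle\xi,x\rangle+6Mc\ge\alpha$ by (4.6).

By Step 3, $\psi_0(x)=\psi(t,x)$ does not depend on the choice of $t\in\Theta(x)$. It is completely continuous because the graph of $\Theta$ is ws-closed. Define

$$\begin{aligned}b(t,x)&=\max\{\langle\xi(t,x),x\rangle-\psi_0(x)+|\Lambda(t,x)|,\ -6Mc\},\\\varphi(x,z)&=\max_{0\le t\le1}\big(\langle\xi(t,x),z\rangle-b(t,x)\big),\\\mathscr K(x)&=\{z\in X:\varphi(x,z)\le0\}.\end{aligned}$$

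The function $\varphi$ is convex in $z$ and jointly weakly sequentially continuous, which gives (M1). For $y_0=-14cJ^{-1}g$ we have $\langle\xi,y_0\rangle\le-7Mc$, so $\varphi(x,y_0)\le-Mc$ for every $x$. To verify (M2), let $x_k\rightharpoonup x$ and $z\in\mathscr K(x)$. Then $\varphi_k=\max\{\varphi(x_k,z),0\}\to0$, and by convexity

$$z+\frac{\varphi_k}{\varphi_k+Mc}(y_0-z)\in\mathscr K(x_k).$$

Thus the problem is admissible.

We have $\varphi(x,x)=\psi_0(x)$, and the maximum is attained exactly for $t\in\Theta(x)$. The set $\{\xi(t,x):t\in\Theta(x)\}$ is a point if $x\notin D$, and is the segment $\{f-tJx:t\in I(x)\}$ if $x\in D$. Being compact and convex, it is the subdifferential of $\varphi(x,\cdot)$ at $x$ [14, Section 2.4]. Slater's condition holds at $y_0$. By the multiplier rule [14, Section 2.9], $x$ solves (1.1) if and only if there are $t\in\Theta(x)$ and $\lambda\ge0$ with

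$$f-\varepsilon Jx=\lambda\xi(t,x),\qquad\psi(t,x)\le0,\qquad\lambda\psi(t,x)=0.\tag{4.12}$$

For $x\in D$, this says that $f-\varepsilon Jx=\lambda(f-tJx)$ for some $t\in I(x)$. By (4.2), this holds exactly when $\varepsilon\in I(x)$. For $x\notin D$, (4.11) gives $\theta(x)>0$, so (4.12) is the same as (4.8) at $(\theta(x),x)$. It would place this pair in $\Gamma^+\cup\Gamma^-\subset L\cup U$, contrary to (4.11). Hence the diagram is $\Sigma$.

If the sets $S_t$ are pairwise disjoint, then $\Theta(x)=\{\theta(x)\}$ for all $x$, and $\theta$ is completely continuous. Replace the maximum in the definition of $\varphi$ by the single term with $t=\theta(x)$. The argument is unchanged, and $\mathscr K(x)$ is a half-space. □

## 5. Characterization of Regularized Solutions

**Theorem 5.1.** *For a bounded set $\Sigma\subset[0,1]\times(X\setminus\{0\})$, the following are equivalent:*

(a) *$\Sigma$ is the diagram of an admissible problem;*

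(b) *$\Sigma$ satisfies $(D_1)$–$(D_4)$;*

(c) *$\Sigma$ is the diagram of an admissible problem with $C=X$, $F$ constant and $\Psi=\Phi=0$.*

*If $S_0\cap S_\varepsilon=\emptyset$ for all $\varepsilon>0$, then $(D_4)$ may be omitted from (b). If all the sets $S_\varepsilon$ are pairwise disjoint, the constraint sets in (c) may be taken to be half-spaces.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorem 3.1. Assume $(D_1)$–$(D_3)$. Then $D$ is weakly compact, so it misses a line $\mathbb Rd$ by Lemma 2.1(d). Thus $g=Jd$ satisfies (4.2). Since $h$ is bounded, (4.1) holds for large $c$. Theorem 4.1 gives all the remaining assertions. □

**Remark 5.1.** Condition $(D_4)$ cannot be omitted in general. Let $S_0$ be a closed ball of positive radius with center $a$ and $0\notin S_0$, and let $S_\varepsilon=\{a\}$ for $\varepsilon>0$. Then $(D_1)$–$(D_3)$ hold with $h\equiv a$. For any $h$ as in $(D_3)$, the Leray–Schauder degree of $x\mapsto x-h(1,x)$ on $\operatorname{int}S_0$ is $1$, by excision from a large ball. Under $(D_4)$ we would have $x\ne sh(1,x)$ for $x\in\partial S_0$ and $0\le s\le1$, so this degree would be $0$.

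When the regularized solutions are unique, the characterization no longer refers to $h$.

**Corollary 5.1.** *Let $A\subset X\setminus\{0\}$ and $\gamma:(0,1]\to X\setminus(A\cup\{0\})$ be bounded. There is an admissible problem with $S_0=A$ and $S_\varepsilon=\{\gamma(\varepsilon)\}$ for all $\varepsilon>0$ if and only if:*

- *$\gamma$ is norm continuous and its level sets are intervals;*
- *$A$ is weakly closed and contains every weak cluster point of $\gamma(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Necessity follows from Lemma 3.2, $(D_1)$ and $(D_2)$. For sufficiency, apply Theorem 5.1 with $h(\varepsilon,x)=\gamma(\varepsilon)$. □

We now prove the converse of Theorems 5.1 and 6.1 of [1] for sequences of parameters.

**Theorem 5.2.** *Let $1\ge\varepsilon_1>\varepsilon_2>\cdots$ tend to $0$. Let $A_0,A_1,\ldots\subset X\setminus\{0\}$ have bounded union, with $A_0\cap A_n=\emptyset$ for $n\ge1$. There is an admissible problem with $S_0=A_0$ and $S_{\varepsilon_n}=A_n$ for all $n\ge1$ if and only if:*

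$(A_1)$ *$A_n$ is nonempty and norm compact for $n\ge1$;*

$(A_2)$ *$A_i\cap A_k\subset A_j$ whenever $1\le i<j<k$;*

$(A_3)$ *$A_0$ is weakly closed and contains every weak cluster point of every sequence $x_n\in A_n$.*

*One may take $C=X$, $F$ constant and $\Psi=\Phi=0$. If the $A_n$ are pairwise disjoint, the constraint sets may be taken to be half-spaces.*

*Proof.* Necessity follows from Theorem 2.1, Lemma 3.2, $(D_1)$ and $(D_2)$. For sufficiency, note that $\bigcup_{n\ge0}A_n$ is weakly compact. Let it lie in $B_R$, choose a line $\mathbb Rd$ that misses it, with $\|d\|=1$, and put $g=Jd$.

**Step 1.** Join the sets by a curve with no weak sequential limits outside $A_0$ as $t\to0$.

Pick $a_n\in A_n$. By Lemma 2.1(c), there are $e_n\in\ker g$ with $\|e_n\|=2R+\varepsilon_n^{-1/2}$ such that $\|e_n\|_0$ is less than both $1/n$ and the $\|\cdot\|_0$-distance from $\{a_n,a_{n+1}\}$ to $A_0$. On $[\varepsilon_{n+1},\varepsilon_n]$, let $\gamma_0$ run through the polygonal line with vertices

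$$a_{n+1},\quad a_{n+1}+e_n,\quad a_n+e_n,\quad a_n.$$

On $[\varepsilon_1,1]$, put $\gamma_0=a_1$.

The two outer sides miss $A_0$ by the choice of $e_n$. The middle side misses it because its points have norm at least $R+\varepsilon_n^{-1/2}$. If $t_k\to0$ and $\gamma_0(t_k)\rightharpoonup x$, then $\gamma_0(t_k)$ eventually lies on outer sides. Hence $x$ is a weak cluster point of $(a_n)$, and $x\in A_0$.

Let $Z$ be the linear span of $d$, the vectors $e_n$ and the sets $A_n$, $n\ge1$. By Lemma 2.1(b), choose $p,q\in X$ independent modulo $Z$, with $\|p\|+\|q\|\le1$. Set

$$\gamma(t)=\gamma_0(t)+\tfrac12\min\Big\{t,\ \inf_n|t-\varepsilon_n|,\ \operatorname{dist}(\gamma_0(t),A_0)\Big\}(p+tq).$$

Then $\gamma(\varepsilon_n)=a_n$. For all other $t$, the points $\gamma(t)$ are distinct and lie outside $Z\cup A_0$.

Define $\Sigma$ by $S_0=A_0$, $S_{\varepsilon_n}=A_n$, and

$$S_t=\{\gamma(t)\}\cup(A_n\cap A_{n+1})\ \text{ for }\varepsilon_{n+1}<t<\varepsilon_n,\qquad S_t=\{\gamma(t)\}\ \text{ for }t>\varepsilon_1.$$

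This set is norm compact over each $[a,1]$, $a>0$. By the above and by $(A_2)$ and $(A_3)$, it satisfies $(D_1)$, $(D_2)$, (4.2) and condition (i) of Theorem 4.1. If the $A_n$ are pairwise disjoint, so are the $S_t$. Both $t\|\gamma(t)\|^2$ and $\langle g,\gamma(t)\rangle$ are bounded, so for large $c$ and all $t>0$,

$$S_t\subset V_t:=\{y:t\|y\|^2\le c(\langle g,y\rangle+c)\}.$$

**Step 2.** Represent the sets $S_t$ as fixed point sets.

The sets $D_k=\bigcup_{t\ge1/k}S_t$ are compact. Choose $s_k>0$ with $s_kD_k\subset B_{1/k}$. The closed convex hull $Q$ of $\{0\}\cup\bigcup_ks_kD_k$ is compact, and $S_t\subset\ell(t)Q$ for a suitable continuous $\ell>0$. Put $Q_t=\ell(t)Q\cap V_t$. If $y\in Q_t$ and $0\le s<1$, then $sy\in Q_{t'}$ for all $t'$ near $t$. So $t\mapsto Q_t$ is lower semicontinuous, and Lemma 2.2 gives a completely continuous $r$.

Let $\rho$ have zero set $\Sigma$ as in Lemma 2.1(a). Following the idea of [8, 9], put

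$$h(t,x)=(1-\rho(t,x))\,r(t,x)+\rho(t,x)\,\gamma(t).$$

Then $h(t,x)\in Q_t$, so (4.1) holds. The equation $h(t,x)=x$ is equivalent to $x\in Q_t$ together with $\rho(t,x)(x-\gamma(t))=0$, that is, to $x\in S_t$. Theorem 4.1 completes the proof. □

**Corollary 5.2.** *Let $(\varepsilon_n)$ be as in Theorem 5.2. Let $(x_n)$ be a bounded sequence of distinct nonzero points whose set $A$ of weak cluster points contains neither $0$ nor any $x_n$. Then some admissible problem with a constant operator, $\Psi=\Phi=0$ and half-space constraints has $S_0=A$ and $S_{\varepsilon_n}=\{x_n\}$ for every $n$.*

*Proof.* Apply Theorem 5.2 with $A_0=A$ and $A_n=\{x_n\}$. □

## 6. Sharpness of the Convergence and Boundedness Results

In each of the following examples, the problem is admissible, $F$ is constant, $\Psi=\Phi=0$ and $\mathscr K(x)$ is a half-space. Fix a unit vector $d$.

**Example 6.1.** *Weak convergence cannot be replaced by strong convergence.* Take $e(t)$ from Lemma 2.1(c) with $\eta(t)=t$. Apply Theorem 5.1 to $S_0=\{3d\}$ and $S_\varepsilon=\{3d+(1+\varepsilon)e(\varepsilon)\}$. The original problem and all its regularizations are uniquely solvable, but the error in norm always exceeds $1$.

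**Example 6.2.** *Strong convergence, when it holds, has no rate and need not select a solution of least norm.* Let $\omega$ be any continuous, strictly increasing function on $[0,1]$ with $\omega(0)=0$. Apply Theorem 5.1 to $S_0=\{d,2d\}$ and $S_\varepsilon=\{(2+\omega(\varepsilon))d\}$.

**Example 6.3.** *The passage to a subsequence is necessary, even if all solutions are isolated.* Apply Corollary 5.2 to $x_n=(-1)^n(1+1/n)d$. The problem has exactly the two solutions $\pm d$, and the unique regularized solutions $x_n$ approach them alternately.

**Example 6.4.** *Boundedness does not follow from unique solvability.* Choose $a\notin\mathbb Rd$, and let $S_0=\{a\}$ and $S_\varepsilon=\{a+d/\varepsilon\}$. Put $g=Jd$ and $h(t,x)=a+d/t$. For large $c$,

$$t\|h\|^2\le2\|a\|^2+2/t\le c(\langle g,h\rangle+c),$$

so Theorem 4.1 applies. This also shows that the order $1/\varepsilon$ in Theorem 3.1 is attained.

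**Remark 6.1.** Theorem 5.2 and Corollary 5.2 need $X$ to be infinite-dimensional. Suppose that Example 6.3 were realized in a finite-dimensional space. Apply Browder's continuation theorem [15] to the mapping $T$ from the proof of Theorem 3.1. It gives a connected subset of the diagram, lying over $[\varepsilon_{n+1},\varepsilon_n]$, that joins $(\varepsilon_n,x_n)$ to $(\varepsilon_{n+1},x_{n+1})$. This subset contains a point with $\|x-d\|=1$. Compactness of that sphere and $(D_1)$ would then give a third solution of the original problem.
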